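\documentclass[11pt,letterpaper]{article}
\usepackage[letterpaper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{float,array}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{{\cal O}}
\newcommand{\tO}{\tilde{\cal O}}
\newcommand{\cL}{{\cal L}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\CP}{C_{\mathrm{P}}}
\newcommand{\xm}{x_{\mathrm{min}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand*{\QEDA}{\hfill\hbox{\vrule width1.0ex height1.0ex}}
\newcommand{\vgap}{\vspace{.1in}}

\begin{document}
\title{An Exact Algorithm for Sampling from Non-smooth Potentials}
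\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sampling from a density proportional to $\exp(-f)$ on $\R^d$, where $f$ is convex and $M$-Lipschitz but need not be smooth. Liang and Chen reach total variation error $\varepsilon$ with $\tO(M^2R^2d/\varepsilon)$ subgradient queries, where $R$ is a moment radius of the target. Under the same assumptions we produce a sample with \emph{no error at all}, using $\tO(MR\sqrt d)$ queries in expectation. If only function values are available, $\tO(M^2R^2)$ queries suffice. The key ingredient is a general reduction: a reversible Markov kernel with a spectral gap, run along a tree, turns an annealed importance sampler into an exact sampler at a constant factor in cost. The reduction needs no coupling, no bound on the importance weights, and no knowledge of the normalizing constant.
\end{abstract}

\section{Introduction}\label{sec:intro}

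Drawing a point from a density known up to a constant is a basic task in Bayesian inference, differential privacy and high-dimensional geometry. In many instances the potential is convex but has kinks, which come from hinge losses, sparsity penalties or the gauge function of a convex body. The usual tool is Markov chain Monte Carlo, whose output is only approximately distributed as the target.

For a convex $M$-Lipschitz potential $f$, Liang and Chen \cite{LC} combined the alternating sampling framework (ASF) of \cite{LST} with a bundle method. Their main result, Theorem 4.2 of \cite{LC}, gives total variation error $\varepsilon$ after
\[
\tO\big(M^2R^2d/\varepsilon\big)\ \text{ subgradient queries},\qquad R^2=\sqrt{{\cal M}_4}+\|x^0-\xm\|^2 .
\]
Here $\xm$ minimizes $f$, the number ${\cal M}_4$ is the fourth moment of the target about $\xm$, and $x^0$ is a given point. Later work removed the explicit factor $d$ and made the dependence on $1/\varepsilon$ polylogarithmic \cite{GLL,FYC}. These bounds still diverge as $\varepsilon\to0$. Individual transitions of ASF can be simulated exactly \cite{LC,VN}, but the chain is stopped before it is stationary.

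{\bf Our contributions.} We remove the error altogether and lower the cost at the same time. Theorem \ref{thm:main} gives an algorithm that stops almost surely, returns a point whose law is exactly proportional to $\exp(-f)$, and makes
\[
\cO\big(MR\sqrt d\,\log^5(2+MR)\big)
\]
queries in expectation. Up to logarithms, this is the square root of what the bound of \cite{LC} charges for constant accuracy. No warm start, minimizer or proximal oracle is assumed. With function values alone, the expected cost of an exact sample is $\tO(M^2R^2)$ (Theorem \ref{thm:value}). To our knowledge, no polynomial bound for exact sampling from this class of densities has appeared in the literature.

We also treat the regularized potential $f+\mu\|\cdot-x^0\|^2/2$. With $L=M/\sqrt\mu$, an exact sample costs $\tO(d(L+\sqrt d))$ subgradient queries, or $\cO(1+L^4)$ values in any dimension (Theorems \ref{thm:sc} and \ref{thm:value-sc}). The smaller of the two bounds never exceeds, up to logarithms, the bound $\tO(1+dL^2)$ that \cite{LC} proves for an approximate sample.

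The key contribution is the reduction behind these results (Theorem \ref{thm:key}). Truncated rejection sampling produces the target conditioned on a set $A$ of large measure, and the difficulty is to restore the missing mass exactly. We do this by running a Markov kernel along the $3$-regular tree. A spectral gap forces the clusters of states outside $A$ to be finite. A cluster of $n$ states has $n+2$ neighbors in $A$, which is always enough to pay for it.

{\bf Related Work.} Gopi, Lee and Liu \cite{GLL} sample the regularized target with $\tO(M^2/\mu)$ values. Together with a rejection step on a ball of radius $\cO(R\log(1/\varepsilon))$, this gives $\tO(M^2R^2)$ for $\exp(-f)$. Fan, Yuan and Chen \cite{FYC}, building on \cite{CCSW}, obtain a bound in terms of the Poincar\'e constant $\CP$ and the warmness $\beta$ of the start; see \cite{CCDR,LiuChewi} for stochastic and composite versions. Sun \cite{Sun} runs the bouncy particle sampler on a Moreau envelope, using a proximal oracle. Table \ref{tab} lists these bounds. Its first four entries hide powers of $\log(1/\varepsilon)$.

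\begin{table}[H]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Paper & \cite{LC} & \cite{GLL} & \cite{FYC} & \cite{Sun} & this paper\\ \hline
Queries & $\tO(M^2R^2d/\varepsilon)$ & $\tO(M^2R^2)$ & $\tO(M^2\CP\log\beta)$ & $\tO(Md\sqrt{\CP}\log\beta)$ & $\tO(MR\sqrt d)$\\ \hline
Error & $\varepsilon$ & $\varepsilon$ & $\varepsilon$ & $\varepsilon$ & $0$\\ \hline
\end{tabular}
\caption{Query bounds for a convex $M$-Lipschitz potential.}\label{tab}
\end{table}

One always has $d\le MR$, so our bound is $\tO((MR)^{3/2})$. In the regime $R^2\approx d$, $\CP\approx1$, $\log\beta\approx d$, the five entries become $M^2d^2/\varepsilon$, $M^2d$, $M^2d$, $Md^2$ and $Md$. If an approximate sample is acceptable, other methods can be cheaper than ours. This is the case for \cite{FYC} from a warm start when $M$ is small, and for general log-concave samplers and rounding procedures \cite{KV26,LPST} when $MR$ is very large.

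The closest work on exactness is by Vence-Nogueira \cite{VN}. It shows that sampling a standard Gaussian tilted by an $L$-Lipschitz function, not assumed convex, takes $\Theta(Le^{L^2/8})$ values uniformly in the dimension, and it deduces exact transitions for ASF. Theorem \ref{thm:value-sc} uses those transitions to show that convexity makes the whole problem polynomial in $L$. Classical perfect simulation relies on couplings or on minorization conditions \cite{PW,Kendall,LDL}. On finite state spaces, rapid mixing can be combined with a rarely used brute-force correction \cite{GLMP}.

Several of our tools are borrowed. We use annealed importance sampling \cite{Neal} with a schedule modeled on Gaussian cooling \cite{CV}. The tree argument rests on the mass transport principle \cite{Hagg} and is related in spirit to extra head schemes \cite{HP}. The idea of canceling an unknown constant against independent auxiliary weights appears in \cite{VN}. Our Markov kernel is a bouncy particle sampler \cite{BVD} with curved flights \cite{Vanetti}, run on a soft version of the epigraph lifting \cite{KV25}. Its analysis follows the $L^2$ approach of \cite{LW,EL}.

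{\bf Organization.} Section \ref{sec:form} states the problem and reviews annealing. Section \ref{sec:key} presents the reduction to exact sampling and the kernel to which we apply it. Section \ref{sec:main} derives the total complexity with subgradients, and Section \ref{sec:value} does so with function values. Section \ref{sec:concl} concludes. Auxiliary facts and postponed proofs are in the appendices.

\section{Problem formulation and annealing framework}\label{sec:form}

Let $f:\R^d\to\R$ be {\bf convex and $M$-Lipschitz continuous}. A query at $x$ returns $f(x)$ and $f'(x)$, where $f'$ is a fixed Borel selection of subgradients. We work with exact real arithmetic and exact uniform random variables, and we count only queries. When the target is $\pi\propto\exp(-f)$, we are given $M$, a point $x^0$, and a number $R$ such that
\begin{equation}\label{eq:R}
R^2\ \ge\ \E_\pi\|x-\xm\|^2+\|x^0-\xm\|^2
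\end{equation}
for some minimizer $\xm$. The value of $R$ in the introduction satisfies \eqref{eq:R}. Integration by parts gives
\begin{equation}\label{eq:dMR}
d=\E_\pi\inner{x-\xm}{f'(x)}\le MR .
\end{equation}
We write $\rho(\phi)=\int\phi\,d\rho$. The Poincar\'e constant $\CP(\rho)$ is the best constant in $\Var_\rho\phi\le\CP\,\rho(\|\nabla\phi\|^2)$. The letter $C$ denotes universal constants.

\begin{definition}
A Markov kernel $P$ is a \emph{$\lambda$-mixer} for $\rho$ if it is reversible with respect to $\rho$ and $\|P\phi\|_{L^2(\rho)}\le\lambda\|\phi\|_{L^2(\rho)}$ whenever $\rho(\phi)=0$. The \emph{cost} of a procedure is the supremum over its inputs of the expected number of queries.
\end{definition}

Consider distributions $\pi_i\propto\exp(-g_i)$ for $0\le i\le N$, where $\pi_N$ is the target and $\pi_0$ can be sampled without queries. For $i\ge1$, let $P_i$ be reversible with respect to $\pi_i$, and set
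\[
D_i=g_{i-1}-g_i,\qquad r_i=\frac{d\pi_{i-1}}{d\pi_i}=\frac{\exp(-D_i)}{\pi_i(\exp(-D_i))}.
\]

\begin{algorithm}[H]
\caption{Annealing \cite{Neal}}\label{alg:ais}
\begin{algorithmic}
\STATE 1. Draw $x_0\sim\pi_0$, and then $x_i\sim P_i(x_{i-1},\cdot)$ for $i=1,\dots,N$.
\STATE 2. Return the path $\omega=(x_0,\dots,x_N)$ and the weight $\hat h(\omega)=\exp\big(-\sum_{i=1}^ND_i(x_{i-1})\big)$.
\end{algorithmic}
\end{algorithm}

Let $\nu$ be the law of $\omega$. Let $\Pi$ be the law of the path generated backwards, that is, $x_N\sim\pi_N$ and $x_{i-1}\sim P_i(x_i,\cdot)$. Reversibility gives
\[
\pi_{i-1}(dx_{i-1})P_i(x_{i-1},dx_i)=r_i(x_{i-1})\,\pi_i(dx_i)P_i(x_i,dx_{i-1}).
\]
Applying this for $i=1,\dots,N$ yields
\begin{equation}\label{eq:h}
h:=\frac{d\nu}{d\Pi}=\prod_{i=1}^Nr_i(x_{i-1}),\qquad \Var_\Pi h=\nu(h)-1 .
\end{equation}
Thus $\hat h$ is an unknown constant multiple of $h$. Our plan is to sample from $\Pi$ exactly and to output the last point of the path. Ordinary rejection sampling cannot do this, because $1/h$ is unbounded.

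\section{Key result: from annealing to exact samples}\label{sec:key}

Subsection \ref{sub:tree} shows how to recover a distribution from its restriction to a large set. Subsection \ref{sub:scale} constructs such a restriction from Algorithm \ref{alg:ais}. Neither uses convexity. Subsection \ref{sub:kernel} supplies mixers for non-smooth convex potentials.

\subsection{Removing a conditioning}\label{sub:tree}

Let $Q$ be a probability measure and $K$ a Markov kernel. Let $A$ be a set for which we can test membership and sample from $Q(\cdot\,|A)$.

\begin{algorithm}[H]
\caption{Sampling from $Q$, given samples from $Q(\cdot\,|A)$}\label{alg:tree}
\begin{algorithmic}
\STATE 1. Draw $a\sim Q(\cdot\,|A)$. With probability $1/4$, return $a$.
\STATE 2. Draw $b\sim K(a,\cdot)$. If $b\in A$, go to step 1.
\STATE 3. Grow a tree from $b$. A vertex whose state $x$ lies outside $A$ gets two children, with independent states drawn from $K(x,\cdot)$. A vertex whose state lies in $A$ gets none.
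\STATE 4. Let $n$ be the number of vertices with states outside $A$. Return the state of each of them with probability $1/(n+2)$. With the remaining probability $2/(n+2)$, go to step 1.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:tree}
Assume that $Q(A)\ge7/8$ and that $K$ is a $1/8$-mixer for $Q$. Then Algorithm \ref{alg:tree} stops almost surely, and its output has law $Q$. In expectation it executes step 1 at most four times, and it spends $\cO(\|w\|_{L^2(Q)})$ queries on the other steps. Here $w(x)$ is the expected number of queries needed to draw from $K(x,\cdot)$ and test the result for membership in $A$.
\end{proposition}

\begin{proof}
Fix a vertex $o$ of the infinite $3$-regular tree. Draw $X_o\sim Q$, and draw every other state $X_v$ from $K$, given the state of the parent of $v$. By reversibility the law of $(X_v)$ does not depend on the choice of root. It is therefore invariant under all automorphisms of the tree. Steps 1--3 explore one of the three branches at $o$, conditionally on $X_o\in A$.

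Put $B=A^c$. On $L^2(Q)$, the operator $K$ is the projection onto constants plus an operator of norm at most $1/8$. Hence $\|\one_BK\one_B\|\le Q(B)+1/8\le1/4$. For a simple path $v_1,\dots,v_k$ and any $\psi\ge0$, it follows that
\begin{equation}\label{eq:path}
\E\big[\psi(X_{v_k});\ X_{v_1},\dots,X_{v_k}\in B\big]=\inner{\one_B}{(\one_BK\one_B)^{k-1}\psi}_{L^2(Q)}\le4^{1-k}\|\psi\|_{L^2(Q)} .
\end{equation}
A branch has $2^{k-1}$ vertices at distance $k$ from $o$. Taking $\psi=1$ shows that all connected components of $\{v:X_v\in B\}$ are finite almost surely. Taking $\psi=w$ shows that one pass through steps 2--4 uses at most $Q(A)^{-1}(1+\sum_{k\ge1}2^k4^{1-k})\|w\|_{L^2(Q)}$ queries in expectation.

Now let $\phi\ge0$ be bounded. Set $F(u,v)=\phi(X_v)/(n+2)$ if $v$ lies in a component of size $n$ and $u$ is a neighbor of that component outside it. Set $F(u,v)=0$ otherwise. A connected set of $n$ vertices has exactly $n+2$ outside neighbors, so
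\[
\sum_u\E F(u,o)=Q(\phi\one_B).
\]
Some automorphism exchanges $o$ and $u$, so $\E F(u,o)=\E F(o,u)$. Splitting $\sum_uF(o,u)$ among the three branches gives $Q(\phi\one_B)=3Q(A)\,e$. Here $e$ is the expectation of $\phi(\text{output})$ in a pass that reaches step 2, with a restart counted as zero. For a complete pass, the expectation of $\phi(\text{output})$ is therefore
\[
\frac14\,\frac{Q(\phi\one_A)}{Q(A)}+\frac34\,\frac{Q(\phi\one_B)}{3Q(A)}=\frac{Q(\phi)}{4Q(A)} .
\]
So a pass succeeds with probability at least $1/4$, and its output given success has law $Q$. The passes are independent, and Wald's identity gives the bound on the total cost.
\end{proof}

\subsection{Sampling without the normalizing constant}\label{sub:scale}

If $h$ itself were computable, we could take $Q=\Pi$ and $A=\{h\ge1/2\}$. Substituting an estimate of the unknown constant would destroy exactness, since the estimate can fail. Instead, we make the estimate part of the state.

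Let $\zeta$ be the law of $h(\omega)$ for $\omega\sim\nu$. For a triple $\eta=(\eta_1,\eta_2,\eta_3)$ of positive numbers, put $m(\eta)=\min_j\eta_j$. Define
\begin{equation}\label{eq:Q}
\kappa=\zeta^{\otimes3}(m),\qquad \Theta=\kappa^{-1}m\,\zeta^{\otimes3},\qquad Q=\Pi\otimes\Theta,\qquad A=\{(\omega,\eta):4h(\omega)\ge m(\eta)\}.
\end{equation}
Algorithm \ref{alg:sub} provides the two subroutines that Algorithm \ref{alg:tree} needs. A draw from $\zeta$ is one run of Algorithm \ref{alg:ais}. Every decision below depends only on ratios of weights, so the algorithm can be run with $\hat h$ in place of $h$.

\begin{algorithm}[H]
\caption{Subroutines for the choice \eqref{eq:Q}}\label{alg:sub}
\begin{algorithmic}
\STATE \emph{Drawing from $Q(\cdot\,|A)$.}
\STATE 1. Draw $(\omega,\eta)\sim\nu\otimes\zeta^{\otimes3}$. Accept with probability $\one_A\,m(\eta)/(4h(\omega))$; otherwise repeat.
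\STATE \emph{One step of $K$ from $(\omega,\eta)$.}
\STATE 1. Draw $x_N'\sim P_N(x_N,\cdot)$, and then $x_{i-1}'\sim P_i(x_i',\cdot)$ for $i=N,\dots,1$. This is the new path.
\STATE 2. Update the coordinates of $\eta$ in the order $1,2,3,2,1$, and perform this sweep $20$ times. To update $\eta_j$, let $p$ be the minimum of the other two coordinates. Draw $y\sim\zeta$ until a draw is accepted, each with probability $\min\{1,y/p\}$, and set $\eta_j=y$.
\end{algorithmic}
\end{algorithm}

The next lemma collects what we need about $\Theta$. Its proof is given in Appendix \ref{app:proofs}.

\begin{lemma}\label{lem:pilot}
If $\Var_\Pi h\le1/200$, then the following statements hold:
\begin{itemize}
\item[a)] $\kappa\ge2/5$ and $Q(A)\ge7/8$;
\item[b)] step 2 of $K$ is a $1/8$-mixer for $\Theta$;
\item[c)] the expected number of draws from $\zeta$ in that step, as a function of $\eta$, has $L^2(\Theta)$ norm at most $C$.
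\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:key}
Assume that $\Var_\Pi h\le1/200$ and that $P_N$ is a $1/8$-mixer for $\pi_N$. Let $S$ be the sum over $i$ of the costs of simulating $P_i$ and of evaluating $D_i$. Then an exact sample from $\pi_N$ can be generated with $\cO(S)$ queries in expectation.
\end{theorem}

\begin{proof}
We have $\nu\otimes\zeta^{\otimes3}=(\kappa h/m)\,Q$. One trial of the first subroutine therefore accepts with measure $(\kappa/4)\one_AQ$. By Lemma \ref{lem:pilot}(a), it returns a sample from $Q(\cdot\,|A)$ after $\cO(1)$ trials in expectation.

Step 1 of $K$ maps a function $\phi$ of the path to $P_N\bar\phi$, where $\bar\phi=\E_\Pi[\phi\,|\,x_N]$. It is thus a $1/8$-mixer for $\Pi$, and its cost is at most $2S$. Steps 1 and 2 act independently on the two factors of $Q$, so $K$ is a $1/8$-mixer for $Q$ by Lemma \ref{lem:pilot}(b). Lemma \ref{lem:pilot}(c) and Wald's identity give $\|w\|_{L^2(Q)}=\cO(S)$. Proposition \ref{prop:tree} now yields $(\omega,\eta)\sim Q$, and the last point of $\omega$ has law $\pi_N$.
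\end{proof}

\subsection{A mixer for non-smooth potentials}\label{sub:kernel}

Let $\rho\propto\exp(-g)$, where $g$ is convex and $G$-Lipschitz. Assume that $\CP(\rho)\le\sigma^2$ and $G\sigma\ge1$. We describe the kernel for $G=1$; the general case follows by the change of variables $x\mapsto Gx$.

For $z=(x,s)\in\R^{d+1}$, define
\begin{equation}\label{eq:lift}
c(z)=g(x)-s,\qquad U(z)=s+2c(z)_+=g(x)+|c(z)|,\qquad n(z)=2\cdot\one_{\{c(z)>0\}}\,(g'(x),-1).
\end{equation}
The function $U$ is convex, and $n$ is a subgradient of $2c_+$. Under $\hat\rho\propto\exp(-U)$, the variables $x$ and $c$ are independent, with laws $\rho$ and $\frac12e^{-|c|}dc$. The kernel lets a particle fall under unit gravity and bounce when it is below the graph of $g$.

\begin{algorithm}[H]
\caption{One step from $x$, for $G=1$}\label{alg:bps}
\begin{algorithmic}
\STATE 1. With probability $1/2$, return $x$.
\STATE 2. Draw $c\sim\frac12e^{-|c|}dc$, $v\sim{\cal N}(0,I_{d+1})$ and $\tau\sim{\cal U}[0,T]$, where $T=8\sigma$. Set $z=(x,g(x)-c)$.
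\STATE 3. For time $\tau$, follow $\dot z=v$, $\dot v=-e_{d+1}$. At rate $\inner{n(z)}{v}_+$, replace $v$ by $v-2\inner nv\,n/\|n\|^2$.
\STATE 4. Return the first $d$ coordinates of $z$.
\end{algorithmic}
\end{algorithm}

The cost bound in the next proposition holds from every starting point, as Theorem \ref{thm:key} requires. The proof is given in Appendix \ref{app:proofs}.

\begin{proposition}\label{prop:bps}
Algorithm \ref{alg:bps} is a $(1-2^{-12})$-mixer for $\rho$. It can be simulated exactly at cost $\cO\big((G\sigma+\sqrt d)\log^2(G\sigma+d)\big)$.
\end{proposition}

\section{Sampling from non-smooth potentials}\label{sec:main}

We now choose the distributions $\pi_i$. Subsection \ref{sub:cvx} treats the main problem $\exp(-f)$, and Subsection \ref{sub:sc} deduces the regularized case.

\subsection{Total complexity for convex potential}\label{sub:cvx}

Put $\ell=\log(2+MR)$. By Lemma \ref{lem:facts}(e), $\cO(d\ell)$ queries find a point within distance $R$ of $x^0$ whose value is at most $\min f+d$. We move the origin to this point. By \eqref{eq:R},
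\begin{equation}\label{eq:norm}
f(0)\le\min f+d,\qquad \E_\pi\|x\|^2\le9R^2 .
\end{equation}
In place of the quadratic $t\|x\|^2/2$, we use the $\sqrt{td}$-Lipschitz regularizer
\[
V_t(x)=d\Big(\sqrt{1+t\|x\|^2/d}-1\Big).
\]
Let $\theta\le1/2$ be a small universal constant, and let $k(t)=\min\{d,1+tR^2\}$. Set
\begin{equation}\label{eq:sched}
t_1=\frac{M^2d}{\theta^2},\qquad t_{i+1}=(1-\alpha_i)t_i,\qquad \alpha_i=\frac{\theta}{\ell\,k(t_i)} .
\end{equation}
Let $N-1$ be the first index with $t_{N-1}\le\theta/R^2$, and put $t_N=0$. The potentials are
\[
g_0=f(0)+M\|\cdot\|+V_{t_1},\qquad g_i=f+V_{t_i}\quad(1\le i\le N).
\]
Then $\pi_0$ is an explicit radial distribution and $\pi_N=\pi$. The following lemma is proved in Appendix \ref{app:proofs}.

\begin{lemma}\label{lem:sched}
For a sufficiently small universal $\theta$, the following statements hold:
\begin{itemize}
\item[a)] $\CP(\pi_i)\le C/t_i$ for $1\le i<N$, and $\CP(\pi_N)\le CR^2$;
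\item[b)] $r_i\le2$ for every $i$, and $\sum_{i=1}^N\Var_{\pi_i}r_i\le1/500$;
\item[c)] if every $P_i$ is a $\frac1{3000N}$-mixer for $\pi_i$, then $\Var_\Pi h\le1/200$;
\item[d)] $N=\cO(d\ell^2)$, $\ \sum_{i<N}t_i^{-1/2}=\cO(R\sqrt d\,\ell^2)$, and $\sum_{i<N}t_i^{-1}=\cO(R^2\ell^2)$.
\end{itemize}
\end{lemma}

We can now state the main result of the paper.

\begin{theorem}\label{thm:main}
Let $\pi\propto\exp(-f)$ on $\R^d$, where $f$ is convex and $M$-Lipschitz continuous. Let $x^0$ and $R$ satisfying \eqref{eq:R} be given. There is an algorithm that stops almost surely, returns a point with law exactly $\pi$, and makes
\[
\cO\big(MR\sqrt d\,\log^5(2+MR)\big)
\]
queries in expectation.
\end{theorem}

\begin{proof}
Let $P_i$ consist of $\cO(\log N)=\cO(\ell)$ steps of Algorithm \ref{alg:bps} for $g_i$, enough to make it a $\frac1{3000N}$-mixer. For $i<N$, Lemma \ref{lem:sched}(a) allows $G=M+\sqrt{t_id}$ and $\sigma=C/\sqrt{t_i}$. For $i=N$, it allows $G=M$ and $\sigma=CR$. In all cases $G\sigma=\cO(MR)$, because $t_{N-1}\ge\theta/(2R^2)$. By Proposition \ref{prop:bps}, Lemma \ref{lem:sched}(d) and \eqref{eq:dMR},
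\[
S=\cO\Big(\ell^3\Big[MR+\sum_{i<N}\big(Mt_i^{-1/2}+\sqrt d\big)\Big]\Big)=\cO\big(\ell^5(MR\sqrt d+d^{3/2})\big)=\cO(MR\sqrt d\,\ell^5).
\]
The claim follows from Lemma \ref{lem:sched}(c) and Theorem \ref{thm:key}.
\end{proof}

\begin{remark}
Suppose that a convex body contains the unit ball and lies in the concentric ball of radius $D$. Let $f$ be its gauge function. We may take $M=1$, $x^0=0$ and $R=(d+2)D$. If $X\sim\pi$ and $Y\sim{\cal U}[0,1]$ are independent, then $Y^{1/d}X/f(X)$ is uniform on the body. An exactly uniform point therefore costs $\tO(d^{3/2}D)$ evaluations of the gauge and its subgradient.
\end{remark}

\subsection{Total complexity for strongly convex potential}\label{sub:sc}

Making the quadratic term linear outside a large ball reduces the regularized problem to Theorem \ref{thm:main}. The details are in Appendix \ref{app:proofs}.

\begin{theorem}\label{thm:sc}
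Let $f$ be convex and $M$-Lipschitz continuous, let $\mu>0$, and put $L=M/\sqrt\mu$. An exact sample from the density proportional to $\exp(-f(x)-\mu\|x-x^0\|^2/2)$ can be generated with $\cO\big(d(L+\sqrt d)\log^5(1+L+d)\big)$ queries in expectation.
\end{theorem}

\section{Sampling with function values only}\label{sec:value}

Theorem \ref{thm:key} accepts any mixer, including ASF itself. One ASF step for $\rho\propto\exp(-g)$ with stepsize $\gamma$ draws $y\sim{\cal N}(x,\gamma I)$, and then draws a point from $\rho_y\propto\exp(-g-\|\cdot-y\|^2/(2\gamma))$. We recall two results about it.

\begin{theorem}\label{thm:cited}
\leavevmode
\begin{itemize}
\item[a)] (Theorem 4 of \cite{CCSW}) If $\CP(\rho)\le\sigma^2$, then one ASF step contracts the $\chi^2$ divergence from $\rho$ by the factor $(1+\gamma/\sigma^2)^{-2}$. Being reversible, it is a $(1+\gamma/\sigma^2)^{-1}$-mixer.
\item[b)] (Theorem 2 of \cite{VN}) If $\psi$ is $1$-Lipschitz, then an exact sample from the density proportional to $\exp(\psi(x)-\|x\|^2/2)$ can be generated with fewer than $164$ evaluations of $\psi$ in expectation, in every dimension.
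\end{itemize}
\end{theorem}

These facts give the following counterparts of Theorems \ref{thm:main} and \ref{thm:sc}. Both are proved in Appendix \ref{app:proofs}.

\begin{theorem}\label{thm:value}
In the setting of Theorem \ref{thm:main}, an exact sample from $\pi$ can be generated with $\cO(M^2R^2\log^3(2+MR))$ evaluations of $f$ in expectation, and no subgradients.
\end{theorem}

\begin{theorem}\label{thm:value-sc}
In the setting of Theorem \ref{thm:sc}, an exact sample can be generated with $\cO(1+L^4)$ evaluations of $f$ in expectation, and no subgradients. The constant does not depend on $d$.
\end{theorem}

\section{Conclusion}\label{sec:concl}

A density with a convex Lipschitz potential can be sampled exactly with $\tO(MR\sqrt d)$ subgradient queries or $\tO(M^2R^2)$ function values. The main tool is a reduction that needs only a spectral gap and annealing weights of small variance. We do not claim that these bounds are optimal. In particular, in the regularized case our exact samplers can be slower than the approximate sampler of \cite{GLL}, which uses $\tO(L^2)$ values. One reason is that our weights also determine the normalizing constant up to a constant factor, which is more than sampling asks for. It would be interesting to feed Proposition \ref{prop:tree} with a conditioned sampler that avoids this extra work.

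\appendix

\section{Technical results}\label{app:tech}

The first lemma lists the standard facts that we use.

\begin{lemma}\label{lem:facts}
Let $\rho\propto\exp(-g)$ with $g$ convex.
\begin{itemize}
\item[a)] \cite{Borell} For $1\le p\le3$, we have $\E_\rho\|x\|^p\le C(\E_\rho\|x\|)^p$.
\item[b)] \cite{Milman} $\CP(\rho)\le C\sup\{\Var_\rho\phi:\phi\text{ is }1\text{-Lipschitz}\}$.
\item[c)] \cite{BL} If $g-V$ is convex, where $V$ is smooth and $\nabla^2V\succ0$, then $\Var_\rho\phi\le\E_\rho\inner{\nabla\phi}{(\nabla^2V)^{-1}\nabla\phi}$.
\item[d)] \cite{BGL} Let $g$ be $\alpha$-strongly convex and let $\psi$ be $a$-Lipschitz. Then $\log\rho(e^\psi)\le\rho(\psi)+a^2/(2\alpha)$. By the log-Sobolev and Talagrand inequalities, $\rho'\propto e^\psi\rho$ satisfies $W_2(\rho',\rho)\le a/\alpha$.
\item[e)] \cite[Theorem 2.1]{Bubeck} The center of gravity method minimizes a convex $M$-Lipschitz function over a ball of radius $R$ to within $2MR(1-1/e)^{j/d}$, using $j$ queries. It is deterministic.
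\end{itemize}
\end{lemma}

The second lemma concerns the lifted measure $\hat\rho$ of \eqref{eq:lift}, with $G=1$ and $\sigma\ge1$. We write $\|\cdot\|_2$ for the $L^2(\hat\rho)$ norm, using the Frobenius norm for matrices, and we set
\[
\cL u=\Delta u-\inner{e_{d+1}+n}{\nabla u}.
\]
Part (c) is the reason for the extra coordinate: its second bound has no factor of $d$.

\begin{lemma}\label{lem:bochner}
\leavevmode
\begin{itemize}
\item[a)] The set $\{\cL u:u\in C_c^\infty(\R^{d+1})\}$ is dense among the mean-zero functions in $L^2(\hat\rho)$.
\item[b)] For $u\in C_c^\infty$, we have $\|\nabla u\|_2\le4\sigma\|\cL u\|_2$.
\item[c)] For $u\in C_c^\infty$, we have $\|\nabla^2u\|_2\le\|\cL u\|_2$ and $\|\inner n{\nabla u}\|_2^2\le32\|\cL u\|_2^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Note that $\nabla U=e_{d+1}+n$ almost everywhere.

a) We follow \cite{CFM}. Let $\psi\in L^2(\hat\rho)$ be orthogonal to every $\cL u$, and put $q=\psi e^{-U}$. Then $\Delta q=-\mathrm{div}(q\nabla U)\in H^{-1}_{\rm loc}$, so $q\in H^1_{\rm loc}$. Since $U$ is Lipschitz, also $\psi\in H^1_{\rm loc}$. Hence $\hat\rho(\inner{\nabla\psi}{\nabla u})=0$ for every compactly supported $u\in H^1$. Taking $u=\chi^2\psi$ for a cutoff $\chi$ gives $\|\chi\nabla\psi\|_2\le2\|\psi\nabla\chi\|_2$. Letting $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$ shows that $\psi$ is constant.

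b) The Laplace law has Poincar\'e constant $4$, and the map $(x,c)\mapsto(x,g(x)-c)$ is $2$-Lipschitz. Thus $\CP(\hat\rho)\le16\sigma^2$, and
\[
\|\nabla u\|_2^2=-\hat\rho\big((u-\hat\rho(u))\cL u\big)\le4\sigma\|\nabla u\|_2\|\cL u\|_2 .
\]

c) Let $g_\delta$ and $p_\delta$ be mollifications of $g$ and of the positive part. Put $c_\delta=g_\delta(x)-s$ and $U_\delta=s+2p_\delta(c_\delta)$. Since $p_\delta'\ge0$ and $g_\delta$ is convex, $\nabla^2U_\delta\succeq2p_\delta''(c_\delta)\nabla c_\delta\nabla c_\delta^\top$. The integrated Bochner formula gives
\[
\int\big(\Delta u-\inner{\nabla U_\delta}{\nabla u}\big)^2e^{-U_\delta}\ \ge\ \int\Big(\|\nabla^2u\|_F^2+2p_\delta''(c_\delta)\inner{\nabla c_\delta}{\nabla u}^2\Big)e^{-U_\delta}.
\]
As $\delta\to0$, we have $U_\delta\to U$ uniformly, while $\nabla U_\delta\to\nabla U$ and $\nabla g_\delta\to g'$ boundedly and almost everywhere. In the last term we use the coordinates $(x,c_\delta)$, in which $p_\delta''$ is an approximate identity. Define
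\[
b(x,c)=\inner{\nabla u(x,g(x)-c)}{(g'(x),-1)}.
\]
Passing to the limit and dividing by $\int e^{-U}=2\int e^{-g}$, we get
\begin{equation}\label{eq:boch}
\|\cL u\|_2^2\ge\|\nabla^2u\|_2^2+\E_\rho\,b(x,0)^2 .
\end{equation}
This proves the first bound.

For fixed $x$, integration by parts gives $\int_0^\infty b^2e^{-c}dc=b(x,0)^2+2\int_0^\infty b\,\partial_cb\,e^{-c}dc$. Using $2b\,\partial_cb\le b^2/2+2(\partial_cb)^2$ and $(\partial_cb)^2\le2\|\nabla^2u\|_F^2$, we obtain
\[
\int_0^\infty b^2e^{-c}dc\le2b(x,0)^2+8\int_0^\infty\|\nabla^2u\|_F^2\,e^{-c}dc .
\]
Therefore $\|\inner n{\nabla u}\|_2^2=2\E_\rho\int_0^\infty b^2e^{-c}dc\le4\E_\rho b(x,0)^2+32\|\nabla^2u\|_2^2$. The second bound now follows from \eqref{eq:boch}.
\end{proof}

\section{Missing proofs}\label{app:proofs}

\noindent{\bf Proof of Lemma \ref{lem:pilot}:}
Put $\delta=1/200$ and $I=[1/2,3/2]$. We have $y\le6(y-1)^2$ for positive $y\notin I$, and $y^2\le4(y-1)^2$ for $y>2$. Since $\nu=h\Pi$, these inequalities and Chebyshev's inequality give
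\[
\E_\zeta y\le1+\delta,\qquad \zeta(I)\ge1-6\delta=0.97,\qquad \E_\zeta[y;\,y>2]\le4\delta,\qquad \Pi(h<1/2)\le4\delta .
\]

a) We have $\kappa\ge0.97^3/2\ge2/5$ and $\Theta(m>2)\le4\delta/\kappa\le10\delta$. Outside $A$, either $h<1/2$ or $m>2$. Hence $Q(A^c)\le14\delta\le1/8$.

b) Let $q(p)=\E_\zeta\min\{y,p\}$. An update draws $\eta_j$ from $\min\{y,p\}\zeta(dy)/q(p)$, which is its conditional law under $\Theta$. Each update is thus an orthogonal projection in $L^2(\Theta)$, and the palindromic sweep $W$ is reversible. Since $q(p)\le\min\{p,1+\delta\}$, for every $p>0$ and $y\in I$ we have
\[
\frac{\min\{y,p\}}{q(p)}\ge\frac1{2(1+\delta)} .
\]
So the law of each updated coordinate dominates one fixed measure of mass at least $0.48$, whatever the current state. The last three updates of a sweep replace all three coordinates. Hence $W(\eta,\cdot)$ dominates a fixed measure of mass $0.48^3>0.1$.

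By Doeblin's argument, $\|W^j\phi\|_\infty\le2(0.9)^j\|\phi\|_\infty$ for bounded $\phi$ of mean zero. Such functions are dense among the mean-zero functions, so the spectral theorem shows that $W$ is a $0.9$-mixer. Finally, $0.9^{20}<1/8$.

c) An update makes $p/q(p)$ draws in expectation. Since $q(p)\ge0.97\min\{p,1/2\}$, this is at most $2+3p$. Moreover, $mp^2\le\eta_1\eta_2\eta_3$, so $\Theta(p^2)\le(1+\delta)^3/\kappa\le3$. Earlier updates act as contractions on $L^2(\Theta)$. Summing over the $100$ updates proves the claim.
\QEDA

\vgap

\noindent{\bf Proof of Proposition \ref{prop:bps}:}
Let $(z_t,v_t)$, with $z_t=(x_t,s_t)$, be the process of step 3 on $[0,T]$. Write $\beta_t=\inner{n(z_t)}{v_{t-}}_+$ for its bounce rate. Reflections preserve speed, and $\|n\|^2\le8$. Hence
\begin{equation}\label{eq:speed}
\|v_t\|\le\|v_0\|+T,\qquad \beta_t\le\bar\beta:=3(\|v_0\|+T),
\end{equation}
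and the process does not explode.

\emph{Reversibility.} Start from $\hat\rho\otimes{\cal N}(0,I)$, whose density $q$ is proportional to $\exp(-s-\|v\|^2/2-2c_+)$. On the event of exactly $j$ bounces before time $t$, the initial state and the bounce times $\tau_1<\dots<\tau_j$ have joint density
\begin{equation}\label{eq:pathdens}
q(z_0,v_0)\prod_{i=1}^j\beta_{\tau_i}\ \exp\Big(-\int_0^t\inner nv_+\Big).
\end{equation}
Consider the involution that reverses the path in time and negates its velocities. It preserves Lebesgue measure on these variables, because each flight and each reflection preserves volume in $(z,v)$. It leaves the rate at every bounce unchanged, and it replaces $\inner nv_+$ by $\inner nv_-$ in the integral.

The quantity $s+\|v\|^2/2$ is conserved along the path. Since $n$ is a subgradient of $2c_+$, we also have $2c(z_t)_+-2c(z_0)_+=\int_0^t\inner nv$. Thus $q(z_t,-v_t)=q(z_0,v_0)\exp(-\int_0^t\inner nv)$, and \eqref{eq:pathdens} is invariant under the involution. It follows that the process is stationary and that $(x_0,x_t)$ has a symmetric law.

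\emph{Spectral gap.} For $u\in C_c^\infty$, let $J(z,v)=\inner{\nabla u(z)}v$. The generator of the process maps $J$ to
\[
H=\cL u+\big(v^\top\nabla^2u\,v-\Delta u\big)+(1-2\xi_+^2)\inner n{\nabla u},\qquad \xi=\inner nv/\|n\|,
\]
where the last term is zero if $n=0$. For a standard Gaussian $v$, the second and third terms have mean zero. Their variances are $2\|\nabla^2u\|_F^2$ and $5\inner n{\nabla u}^2$. By Lemma \ref{lem:bochner}(c),
\[
\E[H\,|\,z]=\cL u,\qquad (\E H^2)^{1/2}\le(1+\sqrt2+\sqrt{160})\|\cL u\|_2\le16\|\cL u\|_2 .
\]
Let $\phi$ be a function of $x$ with $\rho(\phi)=0$ and $\rho(\phi^2)=1$. Put $\Delta_t=(\E(\phi(x_0)-\phi(x_t))^2)^{1/2}$. Since $\E[\phi(x_0)J(z_0,v_0)]=0$, Dynkin's formula and stationarity give
\[
\E[\phi(x_0)J(z_T,v_T)]=\int_0^T\E[\phi(x_0)H(z_t,v_t)]\,dt\ \ge\ T\hat\rho(\phi\,\cL u)-16\|\cL u\|_2\int_0^T\Delta_t\,dt .
\]
The left side is at most $\|\nabla u\|_2\le4\sigma\|\cL u\|_2$, by Lemma \ref{lem:bochner}(b). By Lemma \ref{lem:bochner}(a), we may let $\cL u\to\phi$. This yields $T\le4\sigma+16\int_0^T\Delta_t\,dt$.

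As $T=8\sigma$, the average of $\Delta_t$ over $[0,T]$ is at least $1/32$. The Dirichlet form of steps 2--4 at $\phi$ is the average of $\Delta_t^2/2$, so it is at least $2^{-11}$. With the lazy step 1, the spectrum on mean-zero functions lies in $[0,1-2^{-12}]$.

\emph{Number of bounces.} Fix an arbitrary initial state. Gravity lowers the last coordinate of $v$ at rate $1$. A bounce at time $t$ raises it by $4\beta_t/\|n\|^2\ge\beta_t/2$. By \eqref{eq:speed}, the sum of $\beta_t/2$ over all bounces is at most $2\|v_0\|+2T$. The expectation of this sum is $\frac12\E\int_0^T\beta_t^2\,dt$. Hence the expected number of bounces is
\begin{equation}\label{eq:bounces}
\E\int_0^T\beta_t\,dt\le\frac T2+\frac12\E\int_0^T\beta_t^2\,dt\le3T+2\|v_0\| .
\end{equation}

\emph{Exact simulation.} Consider one flight, continued without bounces over the remaining time $[0,T']$, where $T'\le T$. Along it, $x_t$ is affine and $s_t$ is concave, so $t\mapsto2c(z_t)_+$ is convex. The number $\inner{n(z_t)}{v_t}$ is a subgradient of this function. Therefore $\beta_t$ is nondecreasing along the flight, and one query evaluates it.

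Divide $[0,T']$ into $j=\lceil T\bar\beta\rceil$ equal cells. On each cell, let $\beta^*$ be the value of $\beta$ at the right endpoint, rounded up to the set $\{2^i/T:i=0,1,\dots\}$. This step function is nondecreasing and takes $\cO(\log j)$ values, so bisection determines it with $\cO(\log^2j)$ queries. Each cell has length at most $1/\bar\beta$. Hence
\[
\beta\le\beta^*,\qquad \int_0^t\beta^*\le3+2\int_0^t\beta\quad(0\le t\le T').
\]
We generate the first bounce by thinning a Poisson process of rate $\beta^*$. The integral of $\beta$ up to the end of the flight has expectation at most $1$, so at most $5$ candidates are examined in expectation. A flight therefore costs $\cO(\log^2(T+\|v_0\|))$. Combining this with \eqref{eq:bounces} and averaging over $v_0\sim{\cal N}(0,I_{d+1})$ completes the proof.
\QEDA

\vgap

\noindent{\bf Proof of Lemma \ref{lem:sched}:}
Write $y=t\|x\|^2/d$. Direct differentiation gives
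\begin{equation}\label{eq:V}
\nabla V_t=\frac{tx}{\sqrt{1+y}},\qquad \nabla^2V_t\succeq\frac{t\,I}{(1+y)^{3/2}},\qquad 0\le\partial_tV_t\le\frac{\|x\|^2}2,\qquad \|\partial_t\nabla V_t\|\le\|x\| .
\end{equation}
Let $\E_t$ denote expectation under the density proportional to $\exp(-f-V_t)$. By convexity and \eqref{eq:norm}, $\inner x{f'(x)}\ge f(x)-f(0)\ge-d$. Since $\E_t\inner x{f'+\nabla V_t}=d$, we get $\E_t[y/\sqrt{1+y}]\le2$, and hence $\E_t\sqrt{1+y}\le3$. Also, reweighting $\pi$ by a decreasing function of $\|x\|$ cannot increase its second moment. Together with Lemma \ref{lem:facts}(a), these observations give
\begin{equation}\label{eq:mom}
\E_t\|x\|\le3\sqrt{d/t},\qquad \E_t(1+y)^{3/2}\le C,\qquad t\,\E_t\|x\|^2\le Ck(t).
\end{equation}
Since $t_{N-1}\ge\theta/(2R^2)$ and $d\le MR$, we also have
\begin{equation}\label{eq:alpha}
\sum_{i<N}\alpha_i\le1+\log(t_1/t_{N-1})\le C\ell\log(2/\theta).
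\end{equation}

a) Let $\phi$ be $1$-Lipschitz. For $i<N$, Lemma \ref{lem:facts}(c), \eqref{eq:V} and \eqref{eq:mom} give $\Var_{\pi_i}\phi\le C/t_i$. By \eqref{eq:norm}, $\Var_\pi\phi\le9R^2$. Now apply Lemma \ref{lem:facts}(b).

b) Every $D_i$ is nonnegative, so Jensen's inequality gives $r_i\le\exp(\pi_i(D_i))$. For the two end stages, $D_1\le2M\|x\|$ and $D_N\le t_{N-1}\|x\|^2/2$. Thus $\pi_i(D_i)\le6\theta$ and $\Var_{\pi_i}r_i\le e^{6\theta}-1$ for $i\in\{1,N\}$.

For $1<i<N$, put $t=t_{i-1}\le2t_i$ and $\alpha=\alpha_{i-1}$. By \eqref{eq:V}, $D_i\le\alpha t\|x\|^2/2$ and $\|\nabla D_i\|\le\alpha t\|x\|$. Then \eqref{eq:mom} gives $\pi_i(D_i)\le C\alpha k(t)\le C\theta$. So $r_i\le2$ for all $i$ when $\theta$ is small. By part (a),
\[
\Var_{\pi_i}r_i\le\frac Ct\,\pi_i(\|\nabla D_i\|^2)\le C\alpha^2k(t)=\frac{C\theta\alpha}{\ell}.
\]
By \eqref{eq:alpha}, the sum of all the variances is at most $C\theta\log(2/\theta)$. This is below $1/500$ for small $\theta$.

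c) Put $\lambda=1/(3000N)$. Define $u_0=1$ and $u_i=P_i(r_i^2u_{i-1})$. By reversibility and induction, $u_i\pi_i$ is the distribution of $x_i$ under $\nu$, weighted by $\prod_{j\le i}r_j(x_{j-1})$. Set $a_i=\pi_i(u_i)$ and $b_i=\|u_i-a_i\|_{L^2(\pi_i)}$, so that $\nu(h)=a_N$. Using $r_i\le2$ and $\pi_{i-1}(r_i)=1+\Var_{\pi_i}r_i$, we obtain
\begin{align*}
a_i&=\pi_{i-1}(r_iu_{i-1})\le(1+\Var_{\pi_i}r_i)\,a_{i-1}+2b_{i-1},\\
b_i&\le\lambda\,\pi_{i-1}(r_i^3u_{i-1}^2)^{1/2}\le3\lambda(a_{i-1}+b_{i-1}).
\end{align*}
Therefore $a_i+2b_i\le(1+\Var_{\pi_i}r_i+6\lambda)(a_{i-1}+2b_{i-1})$. Since $a_0=1$ and $b_0=0$, part (b) gives $a_N\le e^{1/250}\le1+1/200$. The claim follows from \eqref{eq:h}.

d) For any nonnegative function $\varphi$, the relations \eqref{eq:sched} and \eqref{eq:alpha} imply
\[
\sum_{i<N}\varphi(t_i)=\frac\ell\theta\sum_{i<N}\alpha_ik(t_i)\varphi(t_i)\le\cO(\ell^2)\max_{i<N}k(t_i)\varphi(t_i).
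\]
For $t\ge\theta/(2R^2)$ we have $k(t)\le d$ and $k(t)/t=\cO(R^2)$, and hence $k(t)/\sqrt t=\cO(R\sqrt d)$. Take $\varphi(t)=1$, $t^{-1/2}$ and $t^{-1}$.
\QEDA

\vgap

\noindent{\bf Proof of Theorem \ref{thm:sc}:}
Rescale so that $\mu=1$, $x^0=0$ and $f$ is $L$-Lipschitz. Put $g=f+\|\cdot\|^2/2$ and $a=5(L+\sqrt d)$. Let $\tilde g=g$ on $\{\|x\|\le a\}$, and let $\tilde g(x)=f(x)+a\|x\|-a^2/2$ elsewhere. Then $\tilde g\le g$, and $\tilde g$ is convex and $(L+a)$-Lipschitz.

The minimizer $x^*$ of $g$ satisfies $\|x^*\|\le L$. So $\tilde g=g$ on the ball $B$ of radius $4\sqrt d$ about $x^*$, and $x^*$ also minimizes $\tilde g$. Strong convexity inside $B$ and convexity outside it give
\begin{equation}\label{eq:growth}
\tilde g(x)-\tilde g(x^*)\ge2\sqrt d\,\|x-x^*\|\ge8d\qquad(x\notin B).
\end{equation}
Under $\tilde\pi\propto\exp(-\tilde g)$, we have $\E[\tilde g(x)-\tilde g(x^*)]\le\E\inner{x-x^*}{\tilde g'(x)}=d$. Hence $\tilde\pi(B)\ge7/8$ and $\E\|x-x^*\|\le5\sqrt d$. By Lemma \ref{lem:facts}(a), $\E\|x-x^*\|^2\le Cd$.

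By Lemma \ref{lem:facts}(e), $\cO(d\log(1+L+d))$ queries find a point with value at most $\tilde g(x^*)+d$. This point lies in $B$ by \eqref{eq:growth}. Starting from it, Theorem \ref{thm:main} applies to $\tilde g$ with $R=C\sqrt d$. We accept its output $x$ with probability $\exp(\tilde g(x)-g(x))$ and repeat otherwise. The accepted point has the required law, and each trial succeeds with probability at least $7/8$.
\QEDA

\vgap

\noindent{\bf Proof of Theorem \ref{thm:value}:}
Without subgradients we skip the minimization and put the origin at $x^0$. Let $d'=MR\ge d$. Then $f(0)\le\min f+d'$ and $\E_\pi\|x\|^2\le9R^2$. Use $d'$ in place of $d$ in the definitions of $V_t$, $k(t)$ and $t_1$. In the proof of Lemma \ref{lem:sched}, the true dimension enters only through $\E_t\inner x{f'+\nabla V_t}=d\le d'$. The lemma therefore holds with $d'$ in place of $d$.

For $1\le i\le N$, the potential $g_i$ is Lipschitz with constant $G_i=M+\sqrt{t_id'}$. Use ASF with $\gamma=G_i^{-2}$. After rescaling, Theorem \ref{thm:cited}(b) simulates one step exactly at cost $\cO(1)$. By Theorem \ref{thm:cited}(a) and Lemma \ref{lem:sched}(a), a $\frac1{3000N}$-mixer then costs $\cO((M^2/t_i+d')\ell)$ for $i<N$, and $\cO(M^2R^2\ell)$ for $i=N$. Lemma \ref{lem:sched}(d) gives $S=\cO(M^2R^2\ell^3)$. The claim follows from Lemma \ref{lem:sched}(c) and Theorem \ref{thm:key}.
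\QEDA

\vgap

\noindent{\bf Proof of Theorem \ref{thm:value-sc}:}
Rescale so that $\mu=1$ and $x^0=0$, and increase $L$ if necessary so that $L\ge1$. Take $N=\lceil1000L^2\rceil$ and $g_i=(i/N)f+\|\cdot\|^2/2$. Let $P_i$ consist of $3\lceil L^2\rceil$ ASF steps with $\gamma=L^{-2}$. Each conditional law $\rho_y$ is a Gaussian of variance at most $L^{-2}$, tilted by an $L$-Lipschitz function. So $P_i$ costs $\cO(L^2)$ by Theorem \ref{thm:cited}(b), and $S=\cO(L^4)$. Since $\CP(\pi_N)\le1$, Theorem \ref{thm:cited}(a) shows that $P_N$ is a $1/8$-mixer. It remains to bound $\nu(h)$.

Let $\psi$ be $a$-Lipschitz. The gradient of $y\mapsto\log\rho_y(e^\psi)$ is $\gamma^{-1}$ times the shift in the mean of $\rho_y$ caused by the tilt $e^\psi$. The potential of $\rho_y$ is $(1+1/\gamma)$-strongly convex. By Lemma \ref{lem:facts}(d), this gradient has norm at most $a/(1+\gamma)$. Gaussian convolution of a positive function does not increase the Lipschitz constant of its logarithm. Hence $\log P_ie^\psi$ is $(a/2)$-Lipschitz.

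Set $\psi_N=0$, and define recursively $\varphi_i=\log P_ie^{\psi_i}$ and $\psi_{i-1}=\log r_i+\varphi_i$. By \eqref{eq:h}, $\nu(h)=\pi_0(e^{\psi_0})$. Each $\log r_i$ is Lipschitz with constant $\delta=L/N$. By induction, $\psi_i$ is $2\delta$-Lipschitz and $\varphi_i$ is $\delta$-Lipschitz. Jensen's inequality gives $\pi_i(\log r_i)\le0$ and $e^{\pi_i(\varphi_i)}\le\pi_i(e^{\varphi_i})=\pi_i(e^{\psi_i})$. By Lemma \ref{lem:facts}(d),
\[
\pi_{i-1}(e^{\psi_{i-1}})=\pi_i\big(e^{2\log r_i+\varphi_i}\big)\le e^{9\delta^2/2}\,\pi_i(e^{\psi_i}).
\]
Therefore $\nu(h)\le\exp(9L^2/(2N))\le1+1/200$, and Theorem \ref{thm:key} completes the proof.
\QEDA

\end{document}
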